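# How Much Must the Fusion Center Broadcast? The Optimal Downlink Rate for Linear Inverse Problems with Many Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-processor approximate message passing (MP-AMP), a fusion center broadcasts its estimate after every iteration, and this broadcast is usually treated as free. We determine the smallest broadcast rate with which any interactive protocol can reach a given mean squared error (MSE). We assume a Gaussian matrix, Gaussian noise, and a length-$N$ signal with a known i.i.d. prior having finite moments. The number of processors $P$ tends to infinity, and the uplink carries $B$ bits, where $PN\log N\ll B\ll N^2$.

The optimal rate is a scalar causal rate-distortion function whose distortion budget is twice the slope of the replica free energy, and a strong converse holds. For Gaussian signals the rate has a closed form. For other priors we find its leading term in two limits. If state evolution contracts by a factor $\theta<1$, then an MSE within $\Delta$ of the AMP fixed point costs $\frac12\big(1+\frac{\theta_0}{1-\theta}+o(1)\big)\log\frac1\Delta$ nats per entry, with an explicit $\theta_0\le\theta$. Near a non-degenerate belief propagation threshold, the rate diverges as the inverse square root of the distance to the threshold.

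## 1 Introduction

### 1.1 Problem setting

An unknown signal $\mathbf x\in\mathbb R^N$ is observed through
$$\mathbf y=\mathbf A\mathbf x+\mathbf z\in\mathbb R^M. \tag{1}$$
The rows of $(\mathbf A,\mathbf y)$ are divided among $P$ processor nodes, and a fusion center with no data must estimate $\mathbf x$. In MP-AMP [1–4], the center broadcasts an estimate, the nodes return their back-projected residuals, and the center denoises the sum.

Zhu [1, Chapter 4] optimizes the coding rates on the uplink. The downlink is set aside, on the grounds that naive compression should suffice [1, Section 4.2.2]. Yet a node can cancel only the part of the signal that it has been told about. We therefore ask: **how many bits must the center broadcast, even if the uplink is generous and the protocol is arbitrary?**

### 1.2 Prior art

The analyses of lossy MP-AMP [1–4] concern the uplink of one algorithm. Lower bounds for distributed estimation [5–8] count the bits sent by the data holders and give orders of magnitude. Downlink compression has been studied for particular optimization methods, e.g., [9]. AMP is optimal among first-order methods [10] and, in the spiked Wigner model, among low-degree polynomials [11], but these results do not price feedback. We know of no earlier converse for the broadcast in (1).

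Several of our tools are borrowed. Causal rate-distortion functions, and their evaluation for Gauss–Markov sources, go back to [12,13]. Achievability uses Bolthausen's conditioning technique as in [14], and the nested noise covariance of Bayesian message passing appears in [15]. The converse adapts Subag's nearly orthogonal replicas [16] and decorrelation by extra observations [17]. Lemma 2 extends a known relation between signal and measurement errors [18,19] to posteriors conditioned on a transcript.

### 1.3 Contributions

1. **Optimal rate:** For many nodes and a subquadratic uplink, we reduce the problem exactly to a scalar one (Theorem 1). The converse allows unlimited interaction and computation.
2. **Evaluation:** One explicit formula is exact for Gaussian signals. For other priors it is asymptotically exact near the AMP fixed point and near a non-degenerate belief propagation (BP) threshold (Theorem 2).

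**Organization:** Section 2 gives background, Section 3 characterizes the optimal rate, Section 4 evaluates it, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Background

**Signal and measurement models:** The entries of $\mathbf x$ are i.i.d. copies of a non-constant random variable $X$ with known law and finite moments of all orders. The entries of $\mathbf A$ and $\mathbf z$ are independent $\mathcal N(0,1/N)$ and $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. We let $N\to\infty$ with $M/N\to\kappa>0$. Node $p$ holds $(\mathbf A_p,\mathbf y_p)$, which has $M/P$ rows up to rounding. Logarithms are natural.

**Definition 1 (Protocol).** An $(R,B)$-protocol has $\lfloor RN/\log2\rfloor$ rounds. In each round, every node sends the center a private, possibly empty message, computed from its data and the broadcast so far. The center then broadcasts one bit. After a last set of uplink messages, the center outputs $\widehat{\mathbf x}$. The complete uplink record takes at most $2^B$ values. Shared and private randomness are allowed.

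**Scalar channel:** Let $Y_s=sX+W_s$, where $W$ is an independent Brownian motion, so that $s$ is a signal-to-noise ratio (SNR). Define
$$\mu_s(y)=\mathbb E[X|Y_s=y],\qquad \nu_s(y)=\mu_s'(y)=\operatorname{Var}(X|Y_s=y),\qquad \operatorname{mmse}(s)=\mathbb E\,\nu_s(Y_s).$$
The function mmse is continuous, is smooth for $s>0$, and satisfies $\operatorname{mmse}'(s)=-\mathbb E\,\nu_s(Y_s)^2<0$ [20].

**State evolution:** AMP converts an estimate with MSE $e$ into the SNR $\kappa/(\sigma^2+e)$. The MSE needed for SNR $s$, and the slack at that SNR, are
$$d(s)=\frac\kappa s-\sigma^2,\qquad \delta(s)=d(s)-\operatorname{mmse}(s).$$
State evolution starts at $S_1=\kappa/(\sigma^2+\operatorname{Var}X)$ and increases to the smallest zero $S_*$ of $\delta$. Its final MSE is $E_*=\operatorname{mmse}(S_*)$.

The single-vector free energy of [1, Chapter 3], written in terms of $s=\kappa/(\sigma^2+E)$, is
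$$\mathcal F=\tfrac\kappa2\log s-\tfrac12\sigma^2s-I(X;Y_s)+\text{const}.$$
Hence $\delta=2\,d\mathcal F/ds$.

## 3 Optimal Broadcast Rate

### 3.1 Intuition

At SNR $s$, the center knows the signal with error $\operatorname{mmse}(s)$. To raise the SNR, it must bring the nodes' error below $d(s)$. It must therefore describe its own estimate with distortion below $\delta(s)$. The nodes' replies then move that estimate, and the description has to be updated. The broadcast thus tracks a moving source, and it must track most accurately where the free energy is flattest.

### 3.2 Main result

**Definition 2 (Scalar scheme).** A scheme for SNR $S$ consists of a grid $0=t_0<\dots<t_L=S$ and real random variables $V_0,\dots,V_{L-1}$ such that, for each $l$,
$$V_{\le l}\text{ is independent of }\big(X,(Y_s)_{s\ge t_l}\big)\text{ given }Y_{t_l}, \tag{2}$$
$$\mathbb E(X-V_l)^2<d(t_{l+1}). \tag{3}$$
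Its cost is $I(Y;V)$, where $Y$ is the whole path. Let $\mathsf R(S)$ be the infimum of the costs.

**Theorem 1 (Optimal broadcast rate).** *Let $P\to\infty$, $B=o(N^2)$, and $0<S<S_*$.*

*(a) If $R>\mathsf R(S)$ and $PN\log N=o(B)$, then there are $(R,B)$-protocols with $\limsup\frac1N\mathbb E\|\widehat{\mathbf x}-\mathbf x\|^2\le\operatorname{mmse}(S)$.*

*(b) If $R<\mathsf R(S)$, then there is $c>0$ such that every sequence of $(R,B)$-protocols satisfies*
$$\mathbb P\Big(\tfrac1N\|\widehat{\mathbf x}-\mathbf x\|^2\le\operatorname{mmse}(S)+c\Big)\to0.$$

Parts (a) and (b) are proved in Appendices A and B.

**Remark 1.** Some restriction on $P$ and $B$ is necessary. No broadcast is needed if one node holds all the data, or if the nodes can upload their matrices.

On a fine grid, (3) can be relaxed at little cost.

**Lemma 1.** *Fix $S<S_*$ and $\beta>0$. On every sufficiently fine grid, any $V$ satisfying (2) and $\mathbb E(X-V_l)^2\le d(t_l)$ for $1\le l<L$ has $I(Y;V)\ge\mathsf R(S)-\beta$.*

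*Proof.* Let $\delta_0=\min_{(0,S]}\delta>0$. Quantize $\mu_s(Y_s)$ at finitely many closely spaced times, and let $V^\circ(s)$ be the latest value. This gives error at most $\operatorname{mmse}(s)+\delta_0/2$ for all $s\le S$, with finite total entropy $C_0$.

With probability $\beta'$, independently of everything else, use the $V^\circ(t_l)$ instead of the $V_l$. The cost is at most $I(Y;V)+\beta'C_0$, and the errors are at most $d(t_l)-\beta'\delta_0/2$. On a fine grid, (3) follows whenever $t_{l+1}\ge S_1$. For the remaining $l$, use the constant $\mathbb EX$. Take $\beta'C_0\le\beta$. ∎

## 4 Properties of the Optimal Rate

For $S_1\le S<S_*$, define
$$\mathsf A(S)=\frac12\log\frac{\delta(S_1)}{\delta(S)}+\frac12\int_{S_1}^S\frac{\operatorname{mmse}(s)^2}{\delta(s)}\,ds. \tag{4}$$
The first term pays for the final precision. The second pays for descriptions that become outdated along the way.

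**Theorem 2 (Evaluation).**

*(a) There is a constant $C$, independent of $S$, such that*
$$\mathsf A(S)-C\le\mathsf R(S)\le\frac12\int_{S_1}^S\frac{\kappa\,ds}{s^2\delta(s)}. \tag{5}$$

*(b) If $X$ is Gaussian, then $\mathsf R(S)$ equals both $\mathsf A(S)$ and the upper bound in (5).*

*(c) As $S\uparrow S_*$, we have $\mathsf R(S)/\mathsf A(S)\to1$.*

*(d) Fix $S$. Suppose that at $\kappa=\kappa_{BP}$ the function $\delta$ has exactly one zero $S_b$ in $(0,S]$, with $S_b<S$ and $\delta'(S_b)=0<\delta''(S_b)$. Then $\mathsf R(S)/\mathsf A(S)\to1$ as $\kappa\downarrow\kappa_{BP}$.*

Theorem 2 is proved in Appendix C. To state its consequences, set
$$\theta=\frac{S_*^2}{\kappa}\,\mathbb E\big[\nu_{S_*}(Y_{S_*})^2\big],\qquad \theta_0=\frac{S_*^2}{\kappa}\,E_*^2\le\theta.$$
Here $\theta$ is the contraction factor of state evolution used in [1, Theorem 4.1].

**Corollary 1 (Low excess MSE).** *In the setting of Theorem 1, suppose $\theta<1$. As $\Delta\to0$, the optimal broadcast rate for MSE $E_*+\Delta$ is*
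$$\frac12\Big(1+\frac{\theta_0}{1-\theta}+o(1)\Big)\log\frac1\Delta.$$

*Proof.* We have $\delta(s)\sim\kappa S_*^{-2}(1-\theta)(S_*-s)$ and $\Delta\asymp S_*-S$. Substitute in (4). ∎

**Corollary 2 (BP threshold).** *Under the assumptions of Theorem 2(d),*
$$\mathsf R(S)\sim\pi\operatorname{mmse}(S_b)^2\sqrt{\frac{S_b}{2\,\delta''(S_b)\,(\kappa-\kappa_{BP})}}.$$

*Proof.* Near $S_b$, the slack is asymptotic to $(\kappa-\kappa_{BP})/S_b+\frac12\delta''(S_b)(s-S_b)^2$. Integrate its reciprocal in (4). ∎

**Remark 2.** For $X\sim\mathcal N(0,1)$, partial fractions in (5) give
$$\mathsf R(S)=\frac1{2(1-\theta)}\left[\log\frac{1-E_*}{d(S)-E_*}-\theta\log\frac{1+\sigma^2/E_*}{d(S)+\sigma^2/E_*}\right].$$
If $\kappa=1$ and $\sigma^2=0.01$, then $\theta\approx0.82$. Each halving of a small excess MSE then costs about 2.8 broadcast bits per entry, whereas halving the distortion of a fixed Gaussian vector costs half a bit.

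**Remark 3.** The upper bound in (5) tracks all entries with the same precision, and its coefficient of $\log\frac1\Delta$ is $\frac1{2(1-\theta)}$. This is suboptimal whenever $\theta_0<\theta$. The optimal coefficient is attained by making each entry's distortion proportional to its posterior variance.

## 5 Conclusion

With many nodes and a subquadratic uplink, the broadcast is not a fixed overhead. Its optimal rate diverges at the AMP fixed point and at the BP threshold. It is attained by MP-AMP with a suitably quantized downlink, although our vector quantizers are not computationally efficient. We have not determined the optimal rate for a fixed number of nodes, or for separate downlinks to individual nodes.

## Appendix A: Proof of Theorem 1(a)

**Simplifying the scheme:** Take a scheme of cost below $R$. Since (3) is strict, we may quantize each $V_l$ to finitely many values. Next, draw $V_l$ from its conditional law given $(Y_{t_l},V_{<l})$. By (2) and induction, this preserves the law of $(X,Y_{t_l},V_{\le l})$. The cost becomes $\sum_lI(Y_{t_l};V_l|V_{<l})$, which is no larger. Finally, approximate each kernel in $L^1$ by a step function of $Y_{t_l}$. Put
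$$d_l=\mathbb E\operatorname{Var}(X|V_{\le l})>0,\qquad s_l=\frac{\kappa}{\sigma^2+d_l}>t_{l+1}.$$

**Broadcast:** We show inductively that, before stage $l$, the center holds samples of $Y$ at the required times up to $s_{l-1}$, one path per entry. Their joint empirical law with $\mathbf x$ and the earlier broadcasts converges in probability, with second moments, to that of the scheme. Stage 0 needs no samples.

By the type covering lemma [21], $N(I(Y_{t_l};V_l|V_{<l})+o(1))$ nats suffice to describe a sequence having the prescribed joint type with the quantized samples and earlier broadcasts. Apply the code after a fresh shared random permutation. Its output is then uniform on a conditional type class, so joint empirical convergence extends to $V_l$. The protocol aborts if the budget is exceeded, which has probability $o(1)$.

**Uplink:** All parties compute $\mathbf m_l=\mathbb E[X|V_{\le l}]$ entrywise. Node $p$ returns $\mathbf A_p^\top(\mathbf y_p-\mathbf A_p\mathbf m_l)$, clipped at $\pm N$ and rounded to precision $N^{-3}$. This takes $O(PN\log N)$ bits in total.

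The center sums the replies and adds $\mathcal N(0,1/N)$ noise to each entry. Rounding and clipping then change the law of the run by $o(1)$ in total variation, so we ignore them. If $d_l=d_{l-1}$, no reply is needed. Below we number only the stages with replies.

**State evolution:** Let $\mathbf v_l=\mathbf x-\mathbf m_l$ and $\mathbf r_l=\mathbf A\mathbf v_l+\mathbf z$, with Gram–Schmidt bases $\mathbf e_l$ and $\mathbf f_l$. Given $(\mathbf x,\mathbf z)$, expose $\mathbf A\mathbf e_0,\mathbf A^\top\mathbf f_0,\mathbf A\mathbf e_1,\dots$ in order. Each query is determined by the previous answers and independent randomness. Gaussian conditioning therefore gives
$$\sqrt N\mathbf A=\sum_{j\le l}\big(\mathbf h_j\mathbf e_j^\top+\mathbf f_j\mathbf g_j^\top\big)+\mathbf A^{(l)},$$
where $\mathbf A^{(l)}\mathbf e_j=0$ and $\mathbf f_j^\top\mathbf A^{(l)}=0$ for $j\le l$. Here $\mathbf h_j$ and $\mathbf g_j$ are fresh standard Gaussian vectors, projected away from $\mathbf f_{<j}$ and $\mathbf e_{\le j}$, respectively. The projections move them by $O_{\mathbb P}(1)$. Define
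$$\boldsymbol\rho_l=\mathbf z+\sum_{j\le l}\frac{\mathbf e_j^\top\mathbf v_l}{\sqrt N}\mathbf h_j=\mathbf r_l-\sum_{j<l}\frac{\mathbf g_j^\top\mathbf v_l}{\sqrt N}\mathbf f_j.$$

For $j\le l$, we have $\mathbf v_j^\top\mathbf v_l/N\to d_l$, and hence $\boldsymbol\rho_j^\top\boldsymbol\rho_l/N\to\kappa(\sigma^2+d_l)$. Both limiting Gram matrices are non-singular, and $\mathbf g_j^\top\mathbf v_l/N$ converges by the induction hypothesis. Thus $\boldsymbol\rho_l$ is a combination of $\mathbf r_0,\dots,\mathbf r_l$ whose coefficients converge to constants. Up to $o_{\mathbb P}(\sqrt N)$, the center can therefore compute
$$\frac{\mathbf A^\top\boldsymbol\rho_l+\kappa\mathbf m_l}{\sigma^2+d_l}=s_l\mathbf x+\sum_{j\le l}\frac{\mathbf f_j^\top\boldsymbol\rho_l}{\sqrt N(\sigma^2+d_l)}\,\mathbf g_j+o_{\mathbb P}(\sqrt N).$$

The noises at stages $j\le l$ have limiting covariance $s_j$, as Brownian motion does. The center fills in intermediate times with Brownian bridges, whose law does not involve $\mathbf x$. This completes the induction.

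The last SNR exceeds $S$, so a bounded continuous approximation of the scalar posterior mean has limiting MSE below $\operatorname{mmse}(S)$. ∎

## Appendix B: Proof of Theorem 1(b)

We extract a Brownian motion from an arbitrary protocol and show that the broadcast is a scalar scheme for it. Let $\gamma$ denote the standard Gaussian law and $\mathsf W_2$ the quadratic Wasserstein distance. We use two known inequalities.

- **Transportation [22]:** $\mathsf W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$. The same bound holds for the squared norm of the mean of $\pi$.
- **Interaction [23]:** If $\Pi$ is the transcript of a two-party protocol with inputs $D,D'$, then $I(D;D'|\Pi)\le I(D;D')$.

### B.1 Preparation

We may assume $R>0$. Fix a grid from Lemma 1 with $\beta<\mathsf R(S)-R$, and choose $c>0$ with $\operatorname{mmse}(S)+c<\operatorname{mmse}(t_{L-1})$. Suppose that, along a subsequence, the event in Theorem 1(b) has probability at least $p_0>0$. Fix the protocol's randomness by averaging.

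**Blocks:** Merge the nodes into a fixed number of nearly equal groups, and call this number $P$. Cut the broadcast into $K$ nearly equal blocks, and set $\eta=R/K$. For $0\le k\le K$, let $U_k$ be the first $k$ blocks. Let $\Pi_{k,p}$ consist of $U_k$ and all messages that node $p$ sends before the next broadcast bit.

We take $N\to\infty$, then $P\to\infty$, then $K\to\infty$. The symbol $\epsilon_P$ denotes a quantity with $\lim_P\limsup_N|\epsilon_P|=0$ for fixed $K$. Constants $C$ do not depend on $N$ or $P$. The signal and noise entries, and hence their conditional expectations, have bounded moments. Also, $\|\mathbf A_p\|\le C$ except with exponentially small probability. We use these facts without comment for uniform integrability.

**Smoothing:** Define $\lambda\to0$ by $\lambda^4N^2=B+N^{3/2}$. Give the nodes data with the smaller noise variance $(1-\lambda)\sigma^2-\lambda\mathbb EX^2$, and let them run the protocol on
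$$\big(\sqrt{1-\lambda}\,\mathbf A_p+\sqrt\lambda\,\mathbf A_p',\ \ \mathbf y_p/\sqrt{1-\lambda}\big),$$
where $\mathbf A_p'$ is a private independent copy of $\mathbf A_p$. Given $\mathbf x$, this is model (1) with noise variance $\sigma^2+\frac\lambda{1-\lambda}(\|\mathbf x\|^2/N-\mathbb EX^2)$. Its divergence from the original model is $O(\lambda^2)$, so the success probability changes by $o(1)$.

We also give each node at most $\lambda N$ spare rows, which the protocol ignores. From now on, $\mathbf A_p,\mathbf y_p,\mathbf z_p,\sigma$ and the row count $M_p$ refer to these improved data. Put
$$D_p=(\mathbf A_p,\mathbf y_p,\mathbf A'_p),\qquad \mathbf w_p=\mathbf z_p/\sigma^2,\qquad \mathbf g_p=\mathbf A_p^\top\mathbf w_p,\qquad \bar s=\kappa/\sigma^2.$$

**Local posteriors:** Let $\mathcal L_{k,p}=(\mathbf A_p,\mathbf y_p,\Pi_{k,p})$. Given $\mathcal L_{k,p}$, let $\mathbf m_{k,p}$ and $\boldsymbol\Sigma_{k,p}$ be the mean and covariance of $\mathbf x$, and let $\widehat{\mathbf w}_{k,p}$ be the mean of $\mathbf w_p$. Set $e_{k,p}=\operatorname{tr}\boldsymbol\Sigma_{k,p}/N$.

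By linear estimation and Cauchy–Schwarz, one more spare row $\mathbf a$ lowers the expected trace of a covariance $\boldsymbol\Sigma$ by at least
$$\mathbb E\frac{\|\boldsymbol\Sigma\mathbf a\|^2}{\sigma^2+\mathbf a^\top\boldsymbol\Sigma\mathbf a}\ge\mathbb E\frac{\|\boldsymbol\Sigma\|_F^2}{N(\sigma^2+3e)}.$$
The total decrease is at most $N\mathbb EX^2$. Moreover, $e\le\mathbb EX^2+1$ except with probability smaller than any power of $N$. Some number of spare rows therefore gives
$$\mathbb E\|\boldsymbol\Sigma_{k,p}\|_F^2\le CN/\lambda\qquad\text{for all }k\le K. \tag{6}$$
Since $\mathbf w_p=(\mathbf y_p-\mathbf A_p\mathbf x)/\sigma^2$, the same bound holds for $\operatorname{Cov}(\mathbf w_p)$ and $\operatorname{Cov}(\mathbf w_p,\mathbf x)$ given $\mathcal L_{k,p}$.

### B.2 What a node knows about its noise

**Lemma 2.** *For fixed $k$ and $p$,*
$$\frac{\|\mathbf x-\mathbf m_{k,p}\|^2}N=e_{k,p}+o_{\mathbb P}(1),\qquad \frac{\|\widehat{\mathbf w}_{k,p}\|^2}N=\frac{\kappa/P}{\sigma^2+e_{k,p}}+o_{\mathbb P}(1).$$

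*Proof.* Drop the indices. Write $\widetilde{\mathbf x}=\mathbf x-\mathbf m$, $\widetilde{\mathbf w}=\mathbf w-\widehat{\mathbf w}$, and $\tau=\mathbb E[\|\widetilde{\mathbf w}\|^2|\mathcal L]/N$. The quantities $\|\mathbf x\|^2/N$ and $\|\mathbf w\|^2/N$ concentrate. By (6), $\mathbf m^\top\widetilde{\mathbf x}/N$ and $\widehat{\mathbf w}^\top\widetilde{\mathbf w}/N$ vanish. This gives the first claim and, up to $o_{\mathbb P}(1)$,
$$\widetilde{\mathbf x}^\top\mathbf x/N=e,\qquad \widetilde{\mathbf w}^\top\mathbf w/N=\tau,\qquad \|\widehat{\mathbf w}\|^2/N=\bar s/P-\tau. \tag{7}$$

The record $\Pi$ is the transcript between this node and the rest of the network. Its probability given $(\mathbf x,\mathbf A,\mathbf y)$ thus factors as $b(\mathbf x,\Pi)\Lambda(\mathbf A,\mathbf y,\Pi)$. Because of the smoothing, $\Lambda$ is smooth in $\mathbf A$, and
$$\boldsymbol\Gamma:=\nabla_{\mathbf A}\log\Lambda=N\sqrt{(1-\lambda)/\lambda}\ \mathbb E[\mathbf A'|\mathcal L],$$
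with zeros on the spare rows. The transportation inequality gives $\mathbb E\|\boldsymbol\Gamma\|_F^2\le2NH(\Pi)/\lambda\le2\lambda^3N^3$.

The density of $\mathbf A$ given $(\mathbf x,\mathbf y,\Pi)$ has logarithmic gradient $-N\mathbf A+\mathbf w\mathbf x^\top+\boldsymbol\Gamma$. Let
$$\phi=\tau(\sigma^2+e)-e\bar s/P,\qquad \psi=\tanh\phi,\qquad \mathbf F=\psi\,\widetilde{\mathbf w}\widetilde{\mathbf x}^\top.$$
Integration by parts in $\mathbf A$, at fixed $(\mathbf x,\mathbf y,\Pi)$, yields
$$N^{-2}\,\mathbb E\big[\operatorname{div}\mathbf F+\langle\mathbf F,-N\mathbf A+\mathbf w\mathbf x^\top+\boldsymbol\Gamma\rangle\big]=0.$$
We evaluate the terms by conditioning on $\mathcal L$.

- Since $\mathbf A\widetilde{\mathbf x}=-\sigma^2\widetilde{\mathbf w}$, the term $-N\mathbf A$ contributes $\mathbb E[\psi\sigma^2\tau]$.
- By (7), the term $\mathbf w\mathbf x^\top$ contributes $\mathbb E[\psi\tau e]+o(1)$.
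- The term $\boldsymbol\Gamma$ contributes $N^{-2}\mathbb E[\psi\langle\operatorname{Cov}(\mathbf w,\mathbf x|\mathcal L),\boldsymbol\Gamma\rangle]=O(\lambda)$, by (6).
- In the divergence, $\partial_{ji}w_j=-x_i/\sigma^2$ contributes $-\mathbb E[\psi e]\bar s/P+o(1)$. The terms with derivatives of $\widehat{\mathbf w}$ or $\mathbf m$ have conditional mean zero.
- The factorization gives $\partial_{ji}\mathbb E[f|\mathcal L]=\mathbb E[\partial_{ji}f|\mathcal L]+\operatorname{Cov}(f,w_jx_i|\mathcal L)$. Hence $\mathbb E\|\nabla\psi\|_F^2=O(N^2)$, and by (6) the derivative of $\psi$ contributes $o(1)$.

Therefore $\mathbb E[\phi\tanh\phi]\to0$, so $\phi\to0$ in probability. Solve for $\tau$ and substitute in (7). ∎

### B.3 New directions are Gaussian

**Observers:** The numbers $\kappa/(\sigma^2+e_{k,p})$ are bounded. By random sampling, there is a set $\mathcal T$ of $\lceil\sqrt P\rceil$ nodes such that, with probability $1-\epsilon_P$,
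$$\max_{p\in\mathcal T}\frac\kappa{\sigma^2+e_{k,p}}\ge\frac1P\sum_{p=1}^P\frac\kappa{\sigma^2+e_{k,p}}-\epsilon_P\qquad\text{for all }k\le K. \tag{8}$$
The estimates of these nodes will form the scalar scheme. In Lemmas 3 and 4, sums over $p$ exclude $\mathcal T$.

**Increments:** Put $\widehat{\mathbf w}_{-1,p}=0$, $\widehat{\mathbf w}_{K+1,p}=\mathbf w_p$, and $U_{K+1}=U_K$. For $0\le k\le K+1$, let $\mathbf u_{k,p}=\widehat{\mathbf w}_{k,p}-\widehat{\mathbf w}_{k-1,p}$. Let $a_{k,p}$ be $\|\mathbf u_{k,p}\|/\sqrt N$, capped at $\sqrt{2\bar s/P}$ and rounded down to a multiple of $1/P$.

By (6), $\mathbf u_{k,p}^\top\widehat{\mathbf w}_{k-1,p}=o_{\mathbb P}(N)$, so the cap is inactive with high probability. Define $\alpha_k^2=\sum_{p\notin\mathcal T}a_{k,p}^2$ and the clock $c_k=\sum_{j\le k}\alpha_j^2$. By Lemma 2, with high probability,
$$c_k=\frac1P\sum_{p=1}^P\frac\kappa{\sigma^2+e_{k,p}}+\epsilon_P\quad(k\le K),\qquad c_{K+1}=\bar s+\epsilon_P. \tag{9}$$

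**Filtration:** For the analysis only, let node $p\notin\mathcal T$ append to its record at time $k$ both $a_{k,p}$ and $\mathbf A_p^\top\mathbf u_{k,p}$. The vector is clipped at $\pm N$ and rounded to precision $1/N$.

Let $\mathcal H_{-1}=(\mathbf x,D_{\mathcal T})$. Let $\mathcal H_k$ contain, in addition, all augmented records through time $k$. Define the intermediate information
$$\mathcal H_k'=\big(\mathcal H_{k-1},U_k,(a_{k,p})_p\big).$$
Given $\mathbf x$, fixing the records imposes a separate condition on each $D_p$. Hence **the $D_p$ are independent given $\mathcal H_k$**. Finally, let
$$\mathbf n_{k,p}=\mathbb E[\mathbf g_p|\mathcal H_k]-\mathbb E[\mathbf g_p|\mathcal H_{k-1}].$$

**Lemma 3.** *For each $k$,*
$$\sum_p\mathbb E\,\mathsf W_2^2\Big(\operatorname{law}(\mathbf n_{k,p}|\mathcal H_k'),\ \mathcal N(0,a_{k,p}^2\mathbf I)\Big)\le\epsilon_PN.$$

*Proof.* We first prove this with $\mathbf A_p^\top\mathbf u_{k,p}$ in place of $\mathbf n_{k,p}$. Let $\mathbf q^\circ$ be the direction of $\mathbf u_{k,p}$ if $a_{k,p}>0$, and an independent uniform direction otherwise. Round it to a point $\mathbf q$ of a $1/P$-net of the unit sphere with at most $(3P)^{M_p}$ points. Then
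$$\mathbb E\|\mathbf A_p^\top\mathbf u_{k,p}-a_{k,p}\sqrt N\mathbf A_p^\top\mathbf q\|^2\le CN/P^2.$$
Since $a_{k,p}^2\le C/P$, it suffices to show that the law of $\sqrt N\mathbf A_p^\top\mathbf q$ given $\Omega=(\mathcal H_k',\mathbf q)$ has mean squared distance $\epsilon_PN$ from $\gamma$, on average over $p$.

Let $Z$ be node $p$'s augmented record through time $k-1$, so that $H(Z)\le\lambda^4N^2$. The interaction inequality gives $I(D_p;\mathcal H_{k-1}|Z)\le I(D_p;\mathbf x)\le CN/P$. Conditional independence gives $\sum_pI(D_p;U_k|\mathcal H_{k-1})\le RN$. Adding the entropies of $\mathbf q$ and the $a_{k,p}$, we obtain
$$\frac1P\sum_pI(D_p;\Omega|Z)\le CN\frac{\log P}P. \tag{10}$$

For $k\ge1$, draw $J=\lceil\lambda^2N\rceil$ replicas of $(\Omega,\mathbf q^\circ)$, independently given $\mathcal L_{k-1,p}$. Then
$$I(\mathbf A_p;Z,\Omega^1,\dots,\Omega^J)\le\lambda^4N^2+J\,I(D_p;\Omega|Z). \tag{11}$$
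Because $\mathbf u_{k,p}$ is a martingale increment,
$$\mathbb E[\mathbf q^\circ\mathbf q^{\circ\top}|\mathcal L_{k-1,p}]\preceq\frac{P^2}N\operatorname{Cov}(\mathbf w_p|\mathcal L_{k-1,p})+\frac{\mathbf I}{M_p}.$$
By (6), the Gram matrix of the replicas of $\mathbf q^\circ$ differs from $\mathbf I$ by $O(J^2/(\lambda N))=o(J)$ in mean squared Frobenius norm. The orthonormal frame $(\bar{\mathbf q}^j)$ nearest to the rounded replicas $(\mathbf q^j)$ therefore satisfies
$$\frac1J\sum_j\mathbb E\|\bar{\mathbf q}^j-\mathbf q^j\|^2\le\frac2{P^2}+o(1).$$

This frame is determined by $\Omega^1,\dots,\Omega^J$. For a fixed frame, the vectors $\sqrt N\mathbf A_p^\top\bar{\mathbf q}^j$ are independent and standard Gaussian. Thus the expected divergences from $\gamma$ of their laws given $(Z,\Omega^1,\dots,\Omega^J)$ sum to at most (11).

Apply the transportation inequality and replace $\bar{\mathbf q}^j$ by $\mathbf q^j$. By convexity of $\mathsf W_2^2$, we may then drop the other replicas from the conditioning. Dividing by $J$ and using (10) gives the required bound. For $k=0$, the record $Z$ is empty, and the same argument works with $J=1$.

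It remains to compare $\mathbf A_p^\top\mathbf u_{k,p}$ with $\mathbf n_{k,p}$. We have $\mathbf g_p=\sum_j\mathbf A_p^\top\mathbf u_{j,p}$. The terms with $j\le k$ are $\mathcal H_k$-measurable up to rounding. For $j>k$, the bound just proved gives $\sum_p\mathbb E\|\mathbb E[\mathbf A_p^\top\mathbf u_{j,p}|\mathcal H_k]\|^2\le\epsilon_PN$. As $K$ is fixed, $\sum_p\mathbb E\|\mathbf n_{k,p}-\mathbf A_p^\top\mathbf u_{k,p}\|^2\le\epsilon_PN$. ∎

### B.4 Summing over nodes and blocks

The broadcast correlates the nodes, so the errors in Lemma 3 could add coherently. We now rule this out. Let $\mathbf g=\mathbf A^\top\mathbf z/\sigma^2$, using the rows of all nodes.

**Lemma 4.** *There are standard Gaussian vectors $\mathbf G_0,\dots,\mathbf G_{K+1}$, with $\mathbf G_k$ independent of $(\mathcal H_k',\mathbf G_{<k})$, such that*
$$\mathbb E\Big\|\mathbf g-\sum_k\alpha_k\mathbf G_k\Big\|^2\le(20\bar s\sqrt\eta+\epsilon_P)N.$$

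*Proof.* Fix $k$, drop this index, and put $b=\mathbb E\alpha^2$. For $p\ne p'$, conditional independence shows that $\mathbb E[\mathbf g_p|\mathcal H_k]$ and $\mathbb E[\mathbf g_{p'}|\mathcal H_k]$ have mean inner product $\mathbb E\,\mathbf g_p^\top\mathbf g_{p'}=0$. The increments $\mathbf n_p$ are therefore orthogonal in $L^2$. By Lemma 3, every partial sum $\mathbf n_{\mathcal I}=\sum_{p\in\mathcal I}\mathbf n_p$ satisfies
$$\mathbb E\|\mathbf n_{\mathcal I}\|^2\le(b+\epsilon_P)N. \tag{12}$$

Given $\mathcal H_k'$, couple each $\mathbf n_p$ optimally with $a_p\boldsymbol\xi_p$, where $\boldsymbol\xi_p$ is standard Gaussian. Use independent randomness for different $p$. The pair $(\mathbf n_p,\boldsymbol\xi_p)$ then depends only on $\mathcal H_k'$, $D_p$, and this randomness.

The $D_p$ are independent given $\mathcal H_{k-1}$. So, given $\mathcal H_k'$, the divergence of the joint law of these pairs from the product of their marginals is at most
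$$\mathcal K=-\log\mathbb P\big(U_k,(a_p)_p\,\big|\,\mathcal H_{k-1}\big).$$
There are only $O(e^{\eta N})$ possible outcomes, so $\mathbb E(\mathcal K-2\eta N)_+\to0$. The transportation inequality now has two consequences.

- The sum $\boldsymbol\Xi=\sum_pa_p\boldsymbol\xi_p$ can be coupled with $\alpha\mathbf G$, where $\mathbf G$ is standard Gaussian given $\mathcal H_k'$, with mean squared error at most $4\eta bN+o(N)$.
- For each $\mathcal I$, the conditional mean of the partial sum $\boldsymbol\Xi_{\mathcal I^c}$ given $(\mathcal H_k',\mathbf n_{\mathcal I})$ has mean squared norm at most $4\eta bN+o(N)$.

Let $\mathbf n=\sum_p\mathbf n_p$, and let $\mathcal I$ be a uniformly random subset. Lemma 3, (12), and the second consequence give
$$\mathbb E\,\mathbf n^\top\boldsymbol\Xi=\sum_p\mathbb E\,a_p\mathbf n_p^\top\boldsymbol\xi_p+4\,\mathbb E\,\mathbf n_{\mathcal I}^\top\boldsymbol\Xi_{\mathcal I^c}\ge\big((1-8\sqrt\eta)b-\epsilon_P\big)N.$$
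Replacing $\boldsymbol\Xi$ by $\alpha\mathbf G$ loses at most $(2\sqrt\eta\,b+\epsilon_P)N$. Expanding the square,
$$\mathbb E\|\mathbf n-\alpha\mathbf G\|^2\le(20\sqrt\eta\,b+\epsilon_P)N.$$

Restore the index $k$. Draw each $\mathbf G_k$ from its conditional law given $(\mathcal H_k',\mathbf n_k)$, using fresh randomness. This gives the stated independence. It also makes the errors $\mathbf n_k-\alpha_k\mathbf G_k$ martingale differences, so their mean squares add.

Finally, $\sum_k\mathbb E\alpha_k^2=\bar s+\epsilon_P$. The sum $\sum_k\mathbf n_k$ differs from $\mathbf g$ only by rounding and by the contribution of $\mathcal T$, whose mean square is $\epsilon_PN$. ∎

### B.5 Extracting a scalar scheme

**Sufficiency:** Let $f_i=\bar sx_i+g_i$, and let $O_i$ be any finite-dimensional function of $(D_1,\dots,D_P)$. Take bounded Lipschitz $\varphi$ and $\psi$, and set $\bar\varphi(y)=\mathbb E[\varphi(X)|Y_{\bar s}=y]$. We claim that
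$$\frac1N\sum_i\psi(O_i,f_i)\big(\varphi(x_i)-\bar\varphi(f_i)\big)\to0\quad\text{in }L^2. \tag{13}$$

Condition on all the data and on all signal entries except $\mathbf x'=(x_i,x_j)$. The posterior of $\mathbf x'$ is its prior tilted by $\exp(\mathbf b^\top\mathbf x'-\frac12\mathbf x'^\top\mathbf Q\mathbf x')$. Here $\mathbf Q$ is the Gram matrix of the two columns divided by $\sigma^2$, and $\mathbf b=(g_i,g_j)+\mathbf Q\mathbf x'$ is fixed by the conditioning. Since $\mathbf Q\to\bar s\mathbf I$, we have $\mathbf b=(f_i,f_j)+o_{\mathbb P}(1)$, and the posterior is asymptotically a product. Thus the product of two distinct terms in (13) has mean $o(1)$, uniformly in $i\ne j$. This proves the claim.

**A good event:** For large $K$ and then large $P$, the following hold together with probability at least $p_0/2$:

1. The protocol succeeds, and (8) and (9) hold.
2. $\|\mathbf g-\sum_k\alpha_k\mathbf G_k\|^2\le\eta^{1/4}N$.
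3. The information density $\imath$ between $\mathbf x$ and $D_{\mathcal T}$ is at most $P^{-1/4}N$.

The last two follow from Markov's inequality, Lemma 4, and $I(\mathbf x;D_{\mathcal T})\le CN/\sqrt P$. The $\alpha_k$ and the maximizers $p(k)$ in (8) take finitely many values. Fixing them gives an event $\mathcal E$ whose probability is bounded below as $N\to\infty$.

Given $(D_{\mathcal T},U_K,\mathcal E)$, the density of $(\mathbf x,\mathbf G)$ with respect to its product prior is at most $e^{\imath}/\mathbb P(U_K,\mathcal E|D_{\mathcal T})$. By Jensen's inequality, its expected divergence from that prior is at most $(R+P^{-1/4})N+O(1)$.

**The limit $N\to\infty$:** Condition on $\mathcal E$, choose a uniformly random entry, and pass to a subsequential weak limit. We obtain scalars $X,g,G_k,\widehat X$, and $m_k$, the last coming from $\mathbf m_{k,p(k)}$. Empirical limits in probability survive this conditioning. In particular, $X$, $g$, and the $G_k$ keep their laws.

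The vector $\mathbf m_{k,p(k)}$ is a function of $(D_{\mathcal T},U_k)$, and $\widehat{\mathbf x}$ is $\mathcal H_K$-measurable. We obtain four properties.

- By Lemma 4 and the law of large numbers, $G_{\ge k}$ is independent of $(X,G_{<k},m_{\le k})$. Also, $G_{K+1}$ is independent of $(X,G_{\le K},\widehat X)$.
- By superadditivity and lower semicontinuity of divergence, $I(X,G;m)\le R+P^{-1/4}$.
- By Lemma 2, (8), and (9), $\kappa/(\sigma^2+\mathbb E(X-m_k)^2)\ge c_k-\epsilon_P$.
- By (13), $(m,\widehat X)$ is independent of $X$ given $\bar sX+g$.

Use independent bridges to build a Brownian motion with $W_{c_k}=\sum_{j\le k}\alpha_jG_j$.

**The limit $P,K\to\infty$:** The difference $g-W_{\bar s}$ vanishes in this limit. The identities from (13) pass to weak limits because $\bar\varphi$ is continuous. Hence any finite collection $O$ of limiting estimates is independent of $X$ given $Y_{\bar s}$.

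Suppose also that the increments of $W$ after a time $t\in(0,\bar s)$ are independent of $(X,W_t,O)$. We claim that $O$ is then independent of $X$ given $Y_t$. For bounded $\psi$, put $\ell(x,y)=\mathbb E[\psi(O)|X=x,Y_t=y]$. By the bridge formula, $\mathbb E[\psi(O)|X=x,Y_{\bar s}=y]$ is a fixed Gaussian convolution of $\ell(x,\cdot)$, evaluated at $ty/\bar s$. It does not depend on $x$, and Gaussian convolution is injective. Thus $\ell$ does not depend on $x$, as claimed.

If $c_K\le t_{L-1}$ along a subsequence, the claim applies to $\widehat X$ at time $t_{L-1}$. It gives $\mathbb E(X-\widehat X)^2\ge\operatorname{mmse}(t_{L-1})$, which contradicts success. So $c_K>t_{L-1}$ eventually.

For $1\le l<L$, let $V_l=m_k$, where $k$ is the first index with $c_k\ge t_l$. Set $V_0=\mathbb EX$. Since $c_{k-1}<t_l$, the increments of $W$ after $t_l$ are independent of $(X,W_{t_l},V_{\le l})$.

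In a weak limit, the claim gives (2). Lower semicontinuity gives $\mathbb E(X-V_l)^2\le d(t_l)$ and $I(Y;V)\le R$. Lemma 1 now yields $R\ge\mathsf R(S)-\beta$, contradicting the choice of $\beta$. ∎

## Appendix C: Proof of Theorem 2

**Lower bound:** Take a scheme, which we may assume finite-valued. For $s\in[t_l,t_{l+1}]$, conditions (2) and (3) give
$$\mathbb E(\mu_s(Y_s)-V_l)^2\le\delta(s). \tag{14}$$
On this interval, $\mathbb P(V_{\le l}=v|Y_s=y)$ is a Gaussian smoothing of a bounded function. De Bruijn's identity gives
$$-\frac d{ds}I(Y_s;V_{\le l})=\frac12\big(\mathcal J(s)-\mathcal J_0(s)\big)\ge0.$$
Here $\mathcal J$ is the Fisher information of $Y_s$ given $V_{\le l}$, and $\mathcal J_0\le1/s$ is the unconditional Fisher information. Integration by parts yields
$$\mathbb E\big[(\mu_s(Y_s)-V_l)\,\partial_y\log p(Y_s|V_{\le l})\big]=-\operatorname{mmse}(s).$$
By Cauchy–Schwarz and (14), $\mathcal J\ge\operatorname{mmse}^2/\delta$. Telescoping, the cost is at least
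$$\sum_lI(Y_{t_l};V_l|V_{<l})=I(Y_S;V)+\frac12\int_0^S(\mathcal J-\mathcal J_0)\,ds.$$

Write $h$ for differential entropy. By (14), $I(Y_S;V)\ge h(\mu_S(Y_S))-\frac12\log(2\pi e\,\delta(S))$. Dropping the integral below $S_1$ gives
$$\mathsf R(S)\ge\mathsf A(S)+\Big[h(\mu_S(Y_S))-\tfrac12\log(2\pi e\,\delta(S_1))-\tfrac12\int_{S_1}^S\mathcal J_0\,ds\Big]. \tag{15}$$

For $s$ in a compact subset of $(0,\infty)$, Bayes' formula gives
$$e^{-C(1+y^2)}\le\nu_s(y)\le C(1+y^2). \tag{16}$$
Since $h(\mu_S(Y_S))=h(Y_S)+\mathbb E\log\nu_S(Y_S)$, the bracket in (15) is bounded below, locally uniformly in $\kappa$.

For Gaussian $X$, we have $\mathcal J_0=\frac d{ds}\log\operatorname{Var}\mu_s(Y_s)$ and $\operatorname{Var}\mu_{S_1}(Y_{S_1})=\delta(S_1)$. The bracket then vanishes.

**A tracking step:** To track a sequence $\Theta_l$, choose $0<D_l\le\Lambda_l$, put $\varrho_l=D_l/\Lambda_l$, and set
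$$\widehat\Theta_l=\widehat\Theta_{l-1}+(1-\varrho_l)(\Theta_l-\widehat\Theta_{l-1})+\sqrt{D_l(1-\varrho_l)}\,\zeta_l,$$
with fresh standard Gaussian $\zeta_l$. If $\mathbb E(\Theta_l-\widehat\Theta_{l-1})^2\le\chi\Lambda_l$, the Gaussian capacity bound limits the cost of this step to
$$\chi\,\frac{\Lambda_l-D_l}{2D_l}. \tag{17}$$
For $\chi=1$, the new mean squared error is at most $D_l$.

**Upper bound in (a), and part (b):** Use $\mathbb EX$ until $S_1$. Then track the martingale $\Theta_l=\mu_{t_l}(Y_{t_l})$ with
$$D_l=\delta(t_l),\qquad \Lambda_l=D_{l-1}+\operatorname{mmse}(t_{l-1})-\operatorname{mmse}(t_l).$$
Here $\Lambda_l-D_l=d(t_{l-1})-d(t_l)$. Refining the grid and applying Lemma 1 gives $\mathsf R(S)\le\frac12\int_{S_1}^S(-d')/\delta$, which is the upper bound in (5).

For Gaussian $X$, we have $-d'=\operatorname{mmse}^2-\delta'$, so this bound equals $\mathsf A(S)$. Together with (15), this proves (a) and (b).

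**Parts (c) and (d):** In both cases $\mathsf A(S)\to\infty$, so (15) supplies the lower bound. In case (c), write $S_b=S_*$. Fix $\beta>0$ and put $b=\operatorname{mmse}(S_b)+2\beta$. For small $r$, consider the window
$$[s_-,s_+]=[S_b-r,\ \min(S_b+r,S)].$$
Outside it, $\delta$ is bounded away from zero. The estimates $V^\circ$ from Lemma 1 therefore suffice there, at bounded cost.

At time $s_-$, announce the weight $\omega=\beta\lceil\nu_{s_-}(Y_{s_-})/\beta\rceil$. It has finite entropy, and $\mathbb E\omega\le b-\beta/2$ for small $r$. Given $\omega$, track $\Theta_l=Y_{t_l}$ on a grid of spacing $\varepsilon$, with
$$D_l=\frac{\delta(t_l)}{b\,\omega},\qquad \Lambda_l=D_{l-1}+\varepsilon.$$
Start from $Y_{s_-}$ plus Gaussian noise of variance $\delta(s_-)/(b\omega)$, which has bounded cost. For small $r$, and $\kappa$ near $\kappa_{BP}$ in case (d), we have $\delta'<b\beta$ on the window. This ensures $D_l\le\Lambda_l$.

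By induction, the tracking error has the form
$$\mathsf e_l=\Theta_l-\widehat\Theta_l=\sqrt{D_l}\,\zeta_l'+u_lX,\qquad 0\le u_l\le D_l.$$
Here $\zeta_l'$ is standard Gaussian and independent of $(X,\omega)$, and $u_l=\varrho_l(u_{l-1}+\varepsilon)$. Hence (17) applies, given $\omega$, with $\chi=1+\Lambda_l\mathbb E[X^2|\omega]$. As $\varepsilon\to0$, the total cost is at most
$$\frac{b^2}2\int_{s_-}^{s_+}\frac{ds}{\delta(s)}+\frac12\log\frac1{\delta(S)}+O_{r,\beta}(1). \tag{18}$$

We use the estimates $V_l=\mu_{t_l}(\widehat\Theta_l)$. Then $\mu_{t_l}(Y_{t_l})-V_l=\bar\nu\,\mathsf e_l$, where $\bar\nu$ averages $\nu_{t_l}$ between $\widehat\Theta_l$ and $\Theta_l$. Let $r\to0$, and also $\kappa\to\kappa_{BP}$ in case (d). Continuity and (16) show that $\bar\nu-\nu_{s_-}(Y_{s_-})\to0$ in $L^4$, uniformly on the window. Since $\|\mathsf e_l\|_4^2=O_\beta(\delta(t_l))$,
$$\mathbb E[\bar\nu^2\mathsf e_l^2]\le\mathbb E[\omega^2\mathsf e_l^2]+\|(\bar\nu^2-\omega^2)_+\|_2\,\|\mathsf e_l\|_4^2\le\Big(\frac{\mathbb E\omega}b+o(1)\Big)\delta(t_l)\le\delta(t_l).$$

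Thus $\mathbb E(X-V_l)^2\le d(t_l)$, and by Lemma 1, (18) bounds $\mathsf R(S)$. The divergent part of the integral in (4) comes from arbitrarily small neighborhoods of $S_b$. Therefore
$$\limsup\frac{\mathsf R(S)}{\mathsf A(S)}\le\frac{b^2}{\operatorname{mmse}(S_b)^2}.$$
Letting $\beta\to0$ proves (c) and (d). ∎
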